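\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Limits of Residual-Aware Filtering:\\ A Curvature Threshold for Isometric Sensors in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual-aware distributionally robust extended Kalman filter of Jang et al.\ enlarges its Wasserstein radius in proportion to the curvature of the model times the total mean-squared error (MSE), which grows with the state dimension. We show that this dependence reflects a limit on all estimators. We study isotropic linear dynamics with known Gaussian noise, observed by a sensor whose Jacobian is $L$-Lipschitz and is an isometry at every point. Every linearization then predicts the Kalman error. For an explicit sensor and all but countably many $L$, we compute the optimal MSE as the dimension tends to infinity. It is a Kalman error with each measurement variance multiplied by $e^{L^2d/3}$, where $d$ is the corresponding smoothing error. Below an explicit critical curvature this limit is bounded in time, and above it the limit is at least a fixed fraction of the open-loop error. The example is least favorable among isometric sensors to leading order in $L$. When the steady-state Kalman gain is at most $1/2$ and the initial error is at most its steady-state value, its critical curvature is within a factor $2.5$ of the worst possible. It also shows that, with one third of the residual-aware radius, the filter's semidefinite program can report less than the MSE of every estimator.
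\end{abstract}

\section{Introduction}

The extended Kalman filter (EKF) replaces a nonlinear model by its tangent at the current estimate, and its covariance ignores the residual of this approximation. Jang et al.~\cite{jang} account for the residual by enlarging the ambiguity set of a Wasserstein distributionally robust filter~\cite{drkf,nguyen}. Their filter solves a semidefinite program (SDP) at each stage and comes with a recursive MSE certificate.

The enlargement is proportional to the Lipschitz constant $L$ of the Jacobian times the MSE summed over all coordinates. It stays small relative to the error only while $L^2$ times this total MSE is small. At fixed accuracy per coordinate, the condition fails in high dimension. This looks pessimistic: for a sensor that acts coordinatewise on an isotropic Gaussian error in $\mathbb R^n$, the residual is smaller by a factor of order $\sqrt n$. Jang et al.\ name a less conservative radius as a goal for future work, and the guarantee in their later paper~\cite{wrap} concerns the linearized update.

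Standard lower bounds do not determine how much can be gained. If the Jacobian is an isometry everywhere, the posterior Cram\'er--Rao bound~\cite{pcrb} equals the Kalman error for every $L$. Curvature corrections to Cram\'er--Rao bounds~\cite{efron,krishnan} are local. Data-rate arguments~\cite{nair} require exponentially unstable dynamics. Threshold effects in nonlinear modulation go back to Shannon~\cite{shannon}. They have been studied by methods of statistical physics for static random encodings~\cite{fyodorov,bereyhi} and for the tracking of random walkers~\cite{kim,mcculloch}. These models impose no curvature constraint, and to our knowledge no sharp tracking threshold in terms of $L$ was known for isometric sensors.

We obtain such a threshold from a sensor that wraps the whole state space, without stretching it, onto a sphere of radius $\sqrt3/L$. That this is possible in every dimension is due to Gromov~\cite{gromov}, and Petrunin~\cite{petrunin} proved that the constant $\sqrt3$ is optimal for tori of large dimension. Our contributions concern isotropic linear dynamics with known Gaussian noise:
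\begin{itemize}
\item We give a variational formula for the optimal filtering error of this sensor as $n\to\infty$ at each fixed time. The formula persists for an asymptotically isometric sensor with slightly more than $n\log n$ outputs.
\item We find the exact curvature at which this limiting error ceases to be bounded in time. It is finite even for a random walk.
\item We prove upper bounds for \emph{all} isometric sensors. They match the example to leading order in $L$. For Kalman gains up to $1/2$ and initial errors up to the steady-state value, they match its threshold within a factor $2.5$.
\item We give a first-stage instance in which the SDP value bounds the optimal MSE with the radius of~\cite{jang}, but not with one third of it.
\end{itemize}

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:main} states the construction and the bounds, and Section~\ref{sec:ex} works out consequences. The proofs are in the appendices.

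\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $Dh$ for the Jacobian of $h$. Logarithms are natural. The symbol $o(1)$ refers to $n\to\infty$ with all other parameters fixed, including time, and $o_{\mathbb P}(1)$ denotes convergence to zero in probability.

\subsection{Problem Setup}

Fix $a\ge1$ and $p,q,r>0$, and consider
\begin{equation}\label{eq:sys}
x_{t+1}=ax_t+w_t\in\mathbb R^n,\qquad y_t=h(x_t)+v_t\in\mathbb R^m,
\end{equation}
with independent $x_0\sim\Gauss(0,\frac pnI_n)$, $w_t\sim\Gauss(0,\frac qnI_n)$ and $v_t\sim\Gauss(0,\frac rnI_m)$. The factor $1/n$ keeps total errors of order one. With $Y_t=(y_0,\dots,y_t)$, let
\[
\mmse_t(h):=\inf_\psi\E\|x_t-\psi(Y_t)\|^2,
\]
where $\psi$ ranges over all measurable maps. For $L>0$, the class $\Hc_n(L)$ of \emph{isometric sensors} consists of the $C^3$ maps $h:\mathbb R^n\to\mathbb R^m$, with any $m$, such that
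\[
Dh(x)^\top Dh(x)=I_n,\qquad \|Dh(x)-Dh(z)\|\le L\|x-z\|\qquad\text{for all }x,z.
\]
The first condition rules out the easy examples in which the sensor loses sensitivity away from the estimate.

Let $\Pi$ be the covariance matrix of the scalar chain $(\xi_0,\dots,\xi_t)$ with $\xi_0\sim\Gauss(0,p)$ and $\xi_{s+1}=a\xi_s+\Gauss(0,q)$. The open-loop error $\Pi_{tt}$ grows linearly if $a=1$ and exponentially if $a>1$. For $\lambda\in[0,1]^{t+1}$ and $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_t)$, put
\[
\Sigma(\lambda):=(\Pi^{-1}+\Lambda/r)^{-1},\qquad G_t(\lambda):=\log\det(I+\Pi\Lambda/r).
\]
Thus $\Sigma(\lambda)$ is the Kalman smoothing covariance when $\xi_s$ is measured with noise variance $r/\lambda_s$. For every $h\in\Hc_n(L)$, the EKF covariance has trace $P_t:=\Sigma(\mathbf 1)_{tt}$. Its steady-state prior and posterior values satisfy $P^-=a^2P+q$ and $P=rP^-/(P^-+r)$.

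\subsection{The Residual-Aware Radius}

Let $e_t^-=x_t-\bar x_t^-$ be the prior error of a filter. Jang et al.\ assume fourth-moment bounds of the form $(\E\|e_t^-\|^4)^{1/2}\le\alpha\E\|e_t^-\|^2$. For linear dynamics, they enlarge the type-2 Wasserstein radius by a computable upper bound on
\begin{equation}\label{eq:eta}
\eta_t=\tfrac L2\,\alpha\,\E\|e_t^-\|^2 .
\end{equation}
The enlarged ball contains the law of the noise plus the residual~\cite[Theorem~1(i)]{jang}. We take the nominal noise law to be the true one. Every ball contains its center, so our lower bounds apply to the minimax MSE for every nominal radius.

\section{The Cost of Curvature for Arbitrary Estimators}\label{sec:main}

We proceed in three steps: $(i)$ construct the sensor, $(ii)$ compute its optimal error and its tracking threshold, and $(iii)$ compare it with all other isometric sensors.

\subsection{An Isometric Sensor with Bounded Range}

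Set $R:=\sqrt3/L$ and $\kappa(d):=R^2(1-e^{-d/R^2})$. Let $\omega\in\mathbb R^n$ have independent coordinates, each equal to $n^{-1/2}$ times a sum of $n$ independent uniform signs. Write $\mu_\omega$ for its probability mass function, and define the bank of phase measurements
\begin{equation}\label{eq:sensor}
h_n(x):=R\Big(\sqrt{\mu_\omega}\cos\frac{\omega^\top x}{R},\ \sqrt{\mu_\omega}\sin\frac{\omega^\top x}{R}\Big)_{\omega:\,\mu_\omega>0}.
\end{equation}
This is a version of Gromov's torus, with frequencies chosen as in Fourier features for the Gaussian kernel~\cite{rahimi}.

\begin{proposition}[Sensor geometry]\label{prop:sensor}
The map $h_n$ belongs to $\Hc_n(L)$. Moreover,
\begin{equation}\label{eq:H}
\sup_{n,x}\|h_n(x)\|<\infty,\qquad \tfrac12\|h_n(x)-h_n(z)\|^2=\kappa\big(\tfrac12\|x-z\|^2\big)+o(1),
\end{equation}
uniformly for $\|x-z\|$ in bounded sets. If $m_n/(n\log n)\to\infty$, there are also smooth maps $\mathbb R^n\to\mathbb R^{m_n}$ that satisfy~\eqref{eq:H} and whose Jacobians are $L$-Lipschitz with all singular values in $[1-o(1),1]$, uniformly in $x$.
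\end{proposition}

The second family is a random projection of the first, in the spirit of~\cite{baraniuk}. Appendix~\ref{app:sensor} contains the proof.

\subsection{Exact Optimal Error}

Let $\varphi(\lambda):=\lambda(1-\log\lambda)$ with $\varphi(0)=0$. This function is concave and increases from $0$ to $1$ on $[0,1]$. Define
\begin{equation}\label{eq:Phi}
\Phi_t(\lambda):=G_t(\lambda)+\frac{3}{rL^2}\sum_{s=0}^t\big(1-\varphi(\lambda_s)\big),\qquad\lambda\in[0,1]^{t+1}.
\end{equation}
Let $\underline d_t$ and $\overline d_t$ be the least and greatest values of $\Sigma(\lambda)_{tt}$ over the minimizers of $\Phi_t$.

\begin{theorem}[Limiting optimal MSE]\label{thm:exact}
Fix $t$ and $L$, and let $(h_n)$ be any sequence of smooth sensors satisfying~\eqref{eq:H}.
\begin{enumerate}
\item[(i)] Every minimizer of $\Phi_t$ satisfies
\begin{equation}\label{eq:fp}
\lambda_s=\exp\big(-L^2\,\Sigma(\lambda)_{ss}/3\big),\qquad 0\le s\le t.
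\end{equation}
For all but countably many $L$ the minimizer is unique, so that $\underline d_t=\overline d_t$.
\item[(ii)] $\underline d_t-o(1)\le\mmse_t(h_n)\le\overline d_t+o(1)$.
\item[(iii)] For every $\rho<\underline d_t$, $\ \sup_\psi\mathbb P\big(\|x_t-\psi(Y_t)\|^2\le\rho\big)\to0$.
\end{enumerate}
\end{theorem}

In this model the residual does act as additional noise. It multiplies the measurement variance at time $s$ by $e^{L^2d/3}$, where $d$ is the total smoothing error at that time. The dependence of uncertainty on error, and of error on uncertainty, that appears in~\cite{jang} is therefore present for the optimal estimator too.

Formula~\eqref{eq:Phi} is of the replica-symmetric type known from tensor estimation~\cite{cmx}. The proof in Appendix~\ref{app:exact} adapts the two-interpolation argument of El Alaoui and Krzakala~\cite{elalaoui} to trajectories.

\begin{remark}[Fourth moments]
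By (iii), the error is typical and does not come from rare events. The fourth-moment condition of~\cite{jang} also holds in the example. For~\eqref{eq:sensor},
\[
Dh_n(z)^\top\big(h_n(z+e)-h_n(z)\big)=R\,\E[\omega\sin(\omega^\top e/R)]
\]
is a $1$-Lipschitz function of $e$ alone. Consider an EKF with gains $k_sC_s^\top$, where $C_s=Dh_n(\bar x_s^-)$ and $k_s\in[0,1]$ is deterministic. Its errors are Lipschitz functions of the independent Gaussian vectors $x_0$, $w_s$ and $C_s^\top v_s$. Their norms concentrate, so $\alpha=1+o(1)$ is admissible on every fixed horizon.
\end{remark}

\subsection{Sharp Tracking Threshold}

Define the critical curvature $L_c$ by
\begin{equation}\label{eq:Lc}
L_c^2:=\frac3r\sup_{0<\lambda\le1}\frac{\varphi(\lambda)}{\iota(\lambda)},\qquad
\iota(\lambda):=\log a+\arcosh\frac{1+a^2+q\lambda/r}{2a}.
\end{equation}

\begin{theorem}[Curvature threshold]\label{thm:threshold}
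The limiting errors in Theorem~\ref{thm:exact} behave as follows.
\begin{enumerate}
\item[(i)] If $L<L_c$, then $\sup_t\overline d_t<\infty$.
\item[(ii)] If $L>L_c$, there is $c_0>0$ such that $\underline d_t\ge c_0\Pi_{tt}$ for all $t$.
\item[(iii)] $3\le L_c^2\,r\log(1+P^-/r)\le6/\sqrt e$. In particular, $3/P^-\le L_c^2\le3.64/P$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:threshold} for the proof. Above $L_c$, the entire measurement history improves on open-loop prediction by at most a constant factor, while the linearized covariance converges to its usual steady state. Here $n\to\infty$ is taken first, and we make no time-uniform claim at fixed $n$.

\subsection{Matching Bounds for All Isometric Sensors}

The upper bounds rest on the following estimates. Part (c) is the flat case of the Gauss formula in~\cite{petrunin}.

\begin{lemma}[Residuals of isometric sensors]\label{lem:geom}
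For $h\in\Hc_n(L)$ and all $x,z$:
\begin{enumerate}
\item[(a)] $\|Dh(z)^\top Dh(x)-I\|\le\frac{L^2}2\|x-z\|^2$;
\item[(b)] $\|Dh(z)^\top(h(x)-h(z))-(x-z)\|\le\frac{L^2}6\|x-z\|^3$;
\item[(c)] $\sum_{i,j}\|\partial_i\partial_jh(x)\|^2\le\frac{n(n+2)}3L^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Tracking with every isometric sensor]\label{thm:ekf}
Suppose $p\le P^-\le r$ and $L^2P^-\le8/9$. Let $k=\frac32P^-/(P^-+r)$ and run
\[
\bar x_0^-=0,\qquad\bar x_t=\bar x_t^-+k\,Dh(\bar x_t^-)^\top\big(y_t-h(\bar x_t^-)\big),\qquad\bar x_{t+1}^-=a\bar x_t .
\]
Then $\sup_{h\in\Hc_n(L)}\E\|x_t-\bar x_t\|^2\le\frac94P+o(1)$ for every $t$.
\end{theorem}

When $P^-\le r$, we have $r\log(1+P^-/r)\ge P^-\log2$, so $L^2P^-\ge5.3$ implies $L>L_c$. Hence, for $p\le P^-\le r$, the largest curvature at which all isometric sensors permit a bounded limiting error is known within the factor $\sqrt{5.3\cdot9/8}<2.5$. For small curvature there is no gap at leading order.

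\begin{theorem}[Least favorable sensor to leading order]\label{thm:leading}
Fix $t$, write $\Sigma=\Sigma(\mathbf1)$, and let $\chi_t:=\frac1{3r}\sum_{s=0}^t\Sigma_{ts}^2\Sigma_{ss}$. There is $c_1=c_1(a,p,q,r,t)$ such that, for all $n\ge1$, $L\le1$ and $h\in\Hc_n(L)$,
\[
P_t\le\mmse_t(h)\le P_t+\Big(1+\frac2n\Big)\chi_tL^2+c_1L^3 .
\]
Moreover, $\underline d_t=P_t+\chi_tL^2+O(L^4)$ as $L\to0$, so the constant $\chi_t$ cannot be lowered.
\end{theorem}

The estimator behind this bound relinearizes once around a smoothed estimate, as in posterior linearization~\cite{ipls}. The three results are proved in Appendices~\ref{app:geom}--\ref{app:leading}.

\section{Examples}\label{sec:ex}

\subsection{Size of the Effective Radius}

At $t=0$, with $C=Dh(0)$, the SDP of~\cite[Remark~2]{jang} has the value
\[
\SDP(\theta)=\min_K\ \sup\ \E\|(I-KC)x_0-Kv_0\|^2 .
\]
The supremum is over laws of $(x_0,v_0)$ within Wasserstein distance $\theta$ of the nominal one. The smallest admissible constant in~\eqref{eq:eta} at this stage is $\alpha=\sqrt{1+2/n}$, which gives $\eta_0=\frac L2p\sqrt{1+2/n}$.

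\begin{corollary}[The radius cannot be divided by three]\label{cor:radius}
Take $p=12/L^2$, $r=3/L^2$ and the sensor~\eqref{eq:sensor}. For all large $n$,
\[
\SDP(\eta_0/3)<\mmse_0(h_n)\le\SDP(\eta_0).
\]
\end{corollary}

The proof is in Appendix~\ref{app:radius}. In particular, the trace of the prior covariance in~\eqref{eq:eta} cannot be replaced by any fixed multiple of its Frobenius or spectral norm, even for isometric sensors.

\subsection{Random-Walk Tracking}

For $a=1$ and $q/r\to0$, we have $P\sim\sqrt{qr}$ and $\iota(\lambda)\sim\sqrt{q\lambda/r}$. Taking $\lambda=1/e$ in~\eqref{eq:Lc} and using Theorem~\ref{thm:threshold}(iii) gives
\[
L_c^2P\longrightarrow6/\sqrt e .
\]
For comparison, the sensor~\eqref{eq:sensor} conveys at most $nR^2/(2r)$ nats per step. A data-rate argument based on this bound rules out tracking when $L^2>3/(2r\log a)$. That condition is empty for $a=1$. For $a>1$ it is strictly stronger than $L>L_c$, because $\iota(\lambda)>2\log a$ for $\lambda>0$.

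\subsection{Curvature in the Dynamics}

Append a state $z_{t+1}=h_n(x_t)+w_t'$, with $z_0$ independent of everything else, and measure $y_t=z_t+v_t'$. Let $w_t'$ and $v_t'$ be independent Gaussian noises with covariance $\frac r{2n}I$. The sensor is now linear and the dynamics have an $L$-Lipschitz Jacobian. The measurements are those of~\eqref{eq:sys} delayed by one step, so the optimal error for $x_{t+1}$ is $a^2\mmse_t(h_n)+q$. The same threshold therefore applies to process residuals.

\section{Conclusions}

The product of squared curvature and total MSE, which controls the residual-aware radius, limits every estimator. This holds even with known Gaussian noise and perfectly conditioned Jacobians. For the isotropic model studied here, we found the exact high-dimensional threshold of one sensor and the exact leading-order cost of curvature over all isometric sensors.

The exact worst-case threshold over that class remains open. So does the question whether the lower bounds persist with $O(n)$ outputs.

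\appendix

\section{Proof of Proposition~\ref{prop:sensor}}\label{app:sensor}

\begin{proof}
Clearly $\|h_n(x)\|=R$. For unit vectors $u_1,\dots,u_k$,
\[
\|D^kh_n(x)[u_1,\dots,u_k]\|^2=R^{2-2k}\,\E\prod_{i=1}^k(\omega^\top u_i)^2 .
\]
Each $\omega^\top u_i$ is a Rademacher sum of variance one, so its fourth and sixth moments are at most $3$ and $15$. The display equals $1$ for $k=1$. By H\"older's inequality it is at most $3/R^2=L^2$ for $k=2$ and $15/R^4$ for $k=3$. Thus $h_n\in\Hc_n(L)$. With $\delta=x-z$,
\[
\tfrac12\|h_n(x)-h_n(z)\|^2=R^2\Big(1-\prod_{i=1}^n\cos^n\frac{\delta_i}{R\sqrt n}\Big).
\]
For bounded $\|\delta\|$ the product is $\exp(-\|\delta\|^2/(2R^2)+O(1/n))$, which proves~\eqref{eq:H}.

Let $\mathcal T$ consist of all vectors $h_n(x)$, $h_n(x)-h_n(z)$, $Dh_n(x)u$ and $D^2h_n(x)[u,u']$ with $\|u\|,\|u'\|\le1$. This set is bounded uniformly in $n$. The map $h_n$ has period $2\pi R\sqrt n$ in each coordinate, so the derivative bounds give an $\varepsilon$-net of $\mathcal T$ with at most $(1+cn/\varepsilon)^{3n}$ points, where $c=c(L)$. Dudley's inequality yields $\E\sup_{b\in\mathcal T}|\gamma^\top b|=O(\sqrt{n\log n})$ for a standard Gaussian vector $\gamma$.

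For a matrix $\Gamma$ with $m$ rows and independent $\Gauss(0,1/m)$ entries, the matrix deviation inequality~\cite[Theorem~9.1.1]{vershynin} states that
\[
\E\sup_{b\in\mathcal T}\big|\|\Gamma b\|-\|b\|\big|\le c'm^{-1/2}\,\E\sup_{b\in\mathcal T}|\gamma^\top b|
\]
with an absolute constant $c'$. For $m=m_n$, choose a realization whose deviation is $\varepsilon_n\to0$. Then $\Gamma h_n/(1+\varepsilon_n\max\{1,1/L\})$ has the stated properties.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
Put $c(\lambda):=R^2(1-\varphi(\lambda))$, so that $\Phi_t=G_t+\frac1r\sum_sc(\lambda_s)$, and let $\Phi^*:=\min\Phi_t$. For $d\ge0$,
\begin{equation}\label{eq:tangent}
\kappa(d)=\min_{0\le\lambda\le1}\{\lambda d+c(\lambda)\},\quad\text{attained at }\lambda=e^{-d/R^2}.
\end{equation}

\emph{Step 1: the minimizers.}
We have $r\,\partial_s\Phi_t=\Sigma(\lambda)_{ss}+R^2\log\lambda_s$. This tends to $-\infty$ as $\lambda_s\to0$ and is positive at $\lambda_s=1$. Hence minimizers are interior and satisfy~\eqref{eq:fp}.

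The mixed second derivatives equal $-\Sigma(\lambda)_{ss'}^2/r^2\le0$, so $\Phi_t$ is submodular. The coordinatewise minimum of two minimizers is therefore a minimizer. As a minimum of affine functions, $\Phi^*$ is concave in $R^2$, and so it is differentiable outside a countable set. At a point of differentiability, all minimizers have the same value of $\sum_s\varphi(\lambda_s)$. Since $\varphi$ is strictly increasing, any two minimizers equal their coordinatewise minimum. This proves (i).

\emph{Step 2: an upper bound on the mutual information.}
Write $h=h_n$, $Y=Y_t$ and $X=(x_0,\dots,x_t)$, and let $\nu$ be the law of $X$. For a second trajectory $X'$, set $\Delta_s:=\frac12\|x_s-x_s'\|^2$. Fix $b>2\max_s\Pi_{ss}$. Since $\Delta_s\le\|x_s\|^2+\|x_s'\|^2$, every coupling of two trajectories with law $\nu$ satisfies
\begin{equation}\label{eq:box}
\mathbb P\big(\Delta\notin[0,b)^{t+1}\big)=o(1),
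\end{equation}
uniformly over couplings.

Let $\lambda$ minimize $\Phi_t$, and let $v_s'\sim\Gauss(0,\frac rnI_n)$ be new independent noises. Let $\mathcal I(\tau)$ be the mutual information between $X$ and the observations
\[
\sqrt\tau\,h(x_s)+v_s,\qquad\sqrt{(1-\tau)\lambda_s}\,x_s+v_s',\qquad0\le s\le t .
\]
By the I-MMSE identity~\cite{guo}, the derivative of mutual information in the signal-to-noise ratio of a Gaussian channel is half the minimum MSE of that channel's input. If $X'$ is a conditionally independent posterior sample at parameter $\tau$, this gives
\[
\mathcal I'(\tau)=\frac n{2r}\sum_s\E\Big[\tfrac12\|h(x_s)-h(x_s')\|^2-\lambda_s\Delta_s\Big]\le\frac n{2r}\sum_sc(\lambda_s)+o(n),
\]
by \eqref{eq:H}, \eqref{eq:tangent} and~\eqref{eq:box}, uniformly in $\tau$. As $\mathcal I(0)=\frac n2G_t(\lambda)$, we obtain $I(X;Y)\le\frac n2\Phi^*+o(n)$.

The log-likelihood ratio of a candidate $X'$ against the true $X$ is
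\[
W(X')=U(X')-\frac n{2r}\sum_s\|h(x_s')-h(x_s)\|^2,\qquad U(X'):=\frac nr\sum_sv_s^\top\big(h(x_s')-h(x_s)\big).
\]
Thus $Z:=\int e^W\,d\nu$ satisfies
\begin{equation}\label{eq:Z}
\E Z=1,\qquad\E\log Z=-I(X;Y)\ge-\tfrac n2\Phi^*-o(n).
\end{equation}

\emph{Step 3: the likelihood at a given distance from the truth.}
Partition $[0,b)^{t+1}$ into cubes $B_1,\dots,B_N$ of side $\varepsilon$, and let $B_0$ be the complement. Let $Z_j$ be the part of the integral $Z$ over $S_j:=\{X':\Delta\in B_j\}$. For $j\ge1$, let $d^j$ be the lower corner of $B_j$ and $\lambda^j_s:=e^{-d_s^j/R^2}$. We claim that
\begin{equation}\label{eq:shell}
\log Z_j\le-\tfrac n2\Phi_t(\lambda^j)+n(t+1)\varepsilon/r+\zeta_j,\qquad\E|\zeta_j|=o(n).
\end{equation}

We use a standard Gaussian comparison. Let $U,U'$ be independent centered fields, each linear in a finite Gaussian vector with bounded coefficients. Suppose every increment variance of $U$ exceeds that of $U'$ by at most $\vartheta$. Then, for any finite nonzero measure $\nu'$,
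\begin{equation}\label{eq:comp}
\E\log\int e^U\,d\nu'\le\E\log\int e^{U'}d\nu'+\vartheta/4 .
\end{equation}
Indeed, differentiate $\E\log\int\exp(\sqrt\tau U+\sqrt{1-\tau}U')\,d\nu'$ and integrate by parts. The derivative is one quarter of the difference of increment variances, averaged over two samples from the normalized integrand.

Condition on $X$. Write $\lambda=\lambda^j$, $\bar c=\sum_sc(\lambda_s)$ and $U'(X')=\frac nr\sum_s\sqrt{\lambda_s}\,v_s'^\top(x_s'-x_s)$. For $X',X''\in S_j$, \eqref{eq:H} and~\eqref{eq:tangent} bound the increment variance of $U$:
\[
\frac nr\sum_s\|h(x_s')-h(x_s'')\|^2\le\frac nr\sum_s\lambda_s\|x_s'-x_s''\|^2+\frac{2n}r\bar c+o(n).
\]
The first term on the right is the increment variance of $U'$. On $S_j$ we also have $\kappa(\Delta_s)\ge\kappa(d_s^j)\ge\lambda_s\Delta_s+c(\lambda_s)-\varepsilon$, and hence
\[
W\le U-\frac nr\sum_s\lambda_s\Delta_s-\frac nr\bar c+\frac{n(t+1)\varepsilon}r+o(n).
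\]
Apply~\eqref{eq:comp} on $S_j$, and then extend the integral to all $X'$. This yields
\[
\E[\log Z_j\mid X]\le\E[\log Z'\mid X]-\frac n{2r}\bar c+\frac{n(t+1)\varepsilon}r+o(n),\qquad Z':=\int e^{U'-\frac nr\sum_s\lambda_s\Delta_s}d\nu,
\]
with a deterministic $o(n)$ term.

The variable $Z'$ is the analogue of $Z$ for the linear observations $\sqrt{\lambda_s}x_s+v_s'$. So $\log Z'$ is a sum of $n$ independent terms whose common law does not depend on $n$, with mean $-G_t(\lambda)/2$ and finite variance. Finally, given $X$, $\log Z_j$ is an $O(\sqrt n)$-Lipschitz function of the standard Gaussian vector $\sqrt{n/r}\,(v_s)_s$, because $h$ is bounded. Its conditional variance is $O(n)$ by the Gaussian Poincar\'e inequality. This proves~\eqref{eq:shell}.

\emph{Step 4: the distance to a posterior sample.}
Let $X'$ be a conditionally independent posterior sample given $Y$, so that $\mmse_t(h)=\E\Delta_t$. Let $J$ be the index with $\Delta\in B_J$. Since $\mathbb P(J=j\mid X,Y)=Z_j/Z$ and the entropy of $J$ is at most $\log(N+1)$,
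\[
\E\log Z_J\ge\E\log Z-\log(N+1).
\]
Also $\E[\mathbf 1_{J=0}\log Z_0]\le\E Z=1$. Combining these facts with \eqref{eq:Z} and~\eqref{eq:shell} gives
\[
\E\big[\mathbf 1_{J\ge1}\Phi_t(\lambda^J)\big]\le\Phi^*+2(t+1)\varepsilon/r+o(1).
\]
Let $n\to\infty$ and then $\varepsilon\to0$. By~\eqref{eq:box} and uniform continuity, $\E\,\Phi_t(e^{-\Delta/R^2})\to\Phi^*$, with the exponential taken coordinatewise. Hence $e^{-\Delta/R^2}$ approaches the set of minimizers in probability. By~\eqref{eq:fp}, the distance from $\Delta_t$ to $[\underline d_t,\overline d_t]$ tends to zero in probability. It also does so in mean, as $\E\Delta_t^2$ is bounded. This proves (ii).

For (iii), let $\mathcal E$ be the event that both $x_t$ and $x_t'$ lie within distance $\sqrt\rho$ of $\psi(Y)$. Given $Y$ and $\mathcal E$, these points are i.i.d., and the mean of $\Delta_t$ is their total variance, which is at most $\rho$. Therefore
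\[
(\underline d_t-\rho)\,\mathbb P(\mathcal E)\le\E(\underline d_t-\Delta_t)_+\to0,
\]
uniformly in $\psi$. Jensen's inequality gives $\mathbb P(\|x_t-\psi(Y)\|^2\le\rho)^2\le\mathbb P(\mathcal E)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
Let $\beta:=3/(rL^2)$ and $\beta_c:=3/(rL_c^2)=\inf_{0<\lambda\le1}\iota(\lambda)/\varphi(\lambda)$. Put $g(u):=a^2u/(1+qu)$, and define the backward information recursion
\[
j_{t+1}=0,\qquad j_s=\lambda_s/r+g(j_{s+1}).
\]
Integrating out $\xi_t,\dots,\xi_0$ in $e^{-G_t/2}=\E\exp(-\sum_s\lambda_s\xi_s^2/(2r))$ gives
\begin{equation}\label{eq:det}
G_t(\lambda)=\log(1+pj_0)+\sum_{s=1}^t\log(1+qj_s).
\end{equation}
Let $j_-:=(a^2-1)/q$ and
\[
\ell(u):=r\big(u-g(u)\big)=\frac{rq\,u(u-j_-)}{1+qu}.
\]
The function $\ell$ increases on $[j_-,\infty)$ from $\ell(j_-)=0$. Define $j_+>j_-$ by $\ell(j_+)=1$. By induction, all $j_s$ lie in $[0,j_+]$. For $u\in[j_-,j_+]$, the number $z=1+qu$ is the larger root of $z+a^2/z=1+a^2+q\ell(u)/r$. Hence
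\begin{equation}\label{eq:iota}
\iota(\ell(u))=\log(1+qu).
\end{equation}

\emph{Part (iii).}
The number $1+P^-/r$ is the larger root of the same equation with $\ell=1$, so $\iota(1)=\log(1+P^-/r)$. The function $\arcosh^2$ is concave, since its inverse $v\mapsto\cosh\sqrt v$ is increasing and convex. It follows that $\iota(\lambda)\ge\sqrt\lambda\,\iota(1)$. Also $\varphi(\lambda)\le2\sqrt{\lambda/e}$. Thus $\frac{\sqrt e}2\iota(1)\le\beta_c\le\iota(1)$, which is the first claim. The second follows from $P\le r\log(1+P^-/r)\le P^-$.

\emph{Part (i).}
As $\beta>\beta_c$, there is $\bar\lambda\in(0,1]$ with $2\delta:=\beta\varphi(\bar\lambda)-\iota(\bar\lambda)>0$. Choose $M\ge p$ with $\beta\varphi(e^{-M/R^2})\le\delta$. Let $\lambda$ minimize $\Phi_t$, and let $\tau$ be the last index with $\Sigma(\lambda)_{\tau\tau}\le M$. It exists because $\Sigma(\lambda)_{00}\le p$. By~\eqref{eq:fp}, $\beta\varphi(\lambda_s)\le\delta$ for $s>\tau$. Let $\lambda'$ agree with $\lambda$ up to $\tau$ and equal $\bar\lambda$ afterwards.

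The matrix $\Omega(\lambda):=\Sigma(\lambda)^{-1}$ is tridiagonal. Writing $\Omega_<$ and $\Omega_>$ for its blocks before and after $\tau$, Cramer's rule gives $\det\Omega=\det\Omega_<\det\Omega_>/\Sigma_{\tau\tau}$. Moreover,
\[
1/\Sigma(\lambda')_{\tau\tau}\le\Omega(\lambda')_{\tau\tau}\le M':=1/p+(1+a^2)/q+1/r .
\]
Since $\Omega_>(\lambda)\succeq\Omega_>(0)$, we obtain
\[
G_t(\lambda')-G_t(\lambda)\le\log(MM')+\log\frac{\det\Omega_>(\lambda')}{\det\Omega_>(0)}\le\log(MM')+(t-\tau)\iota(\bar\lambda).
\]
For the last step, note that $\Omega_>(0)$ is the precision matrix of the chain started with variance $q$. Apply \eqref{eq:det} and~\eqref{eq:iota} to that chain, whose $j_s$ are at most $\ell^{-1}(\bar\lambda)$.

Consequently $0\le\Phi_t(\lambda')-\Phi_t(\lambda)\le\log(MM')-(t-\tau)\delta$, so $t-\tau$ is bounded independently of $t$. Estimating $\xi_t$ by $a^{t-\tau}$ times the estimate of $\xi_\tau$ shows that
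\[
\Sigma(\lambda)_{tt}^{1/2}\le a^{t-\tau}\big(\sqrt M+\sqrt{q(t-\tau)}\big),
\]
which proves (i).

\emph{Part (ii).}
We first show that, for a constant $c_2$ independent of $t$ and $\lambda\in[0,1]^{t+1}$,
\begin{equation}\label{eq:key}
\sum_{s=0}^t\varphi(\lambda_s)\le G_t(\lambda)/\beta_c+c_2 .
\end{equation}
Let $\tau\le t+1$ be the largest index with $j_\tau\ge j_-$, or $\tau=-1$ if there is none. Since $g(j_-)=j_-$, we have $j_s\ge j_-$ for all $s\le\tau$. Define the storage function
\[
S(j):=\int_{j_-}^j\varphi'(\ell(u))\,rg'(u)\,du,\qquad j\in[j_-,j_+].
\]
It is increasing and finite, because $\varphi'=-\log$ and the singularity at $j_-$ is logarithmic. For $1\le s<\tau$,
\[
\varphi(\lambda_s)-\varphi(\ell(j_s))=\int_{j_{s+1}}^{j_s}\varphi'\big(r(j_s-g(u))\big)\,rg'(u)\,du\le S(j_s)-S(j_{s+1}).
\]
If $j_{s+1}\le j_s$, the inequality holds because $u\le j_s$ and $\varphi'$ decreases. Otherwise both the comparison of integrands and the orientation of the integral are reversed. By~\eqref{eq:iota}, $\varphi(\ell(j_s))\le\log(1+qj_s)/\beta_c$. Summing and using~\eqref{eq:det}, these indices contribute at most $G_t/\beta_c+S(j_+)$ to~\eqref{eq:key}. The indices $0$ and $\tau$ contribute at most $2$.

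Indices $\tau<s\le t$ occur only if $a>1$. For $s>\tau$ put $z_s:=j_s/(j_--j_s)$. For $0\le u<j_-$ we have $g(u)\ge u$ and
\[
\frac{g(u)}{j_--g(u)}=\frac{a^2u}{j_--u}.
\]
Hence $z_s\ge a^2z_{s+1}$, and
\[
\lambda_s/r\le\min\{j_s,\ j_--j_{s+1}\}\le j_-\min\{z_s,\ 1/z_{s+1}\}.
\]
All but at most one of these indices satisfy $z_s\le1$ or $z_{s+1}\ge1$. Summing two geometric series gives $\sum_{s>\tau}\sqrt{\lambda_s}\le1+2\sqrt{rj_-}/(1-1/a)$. Since $\varphi(\lambda)\le2\sqrt\lambda$, this completes the proof of~\eqref{eq:key}.

Now let $\beta<\beta_c$ and let $\lambda$ minimize $\Phi_t$. From $\Phi_t(\lambda)\le\Phi_t(0)$ and~\eqref{eq:key},
\[
G_t(\lambda)\le\beta\sum_s\varphi(\lambda_s)\le(\beta/\beta_c)G_t(\lambda)+\beta c_2 .
\]
So $G_t(\lambda)\le c_3:=\beta c_2/(1-\beta/\beta_c)$. The eigenvalues of $I+\Pi^{1/2}\Lambda\Pi^{1/2}/r$ are at least $1$ and have product at most $e^{c_3}$. Therefore $\Sigma(\lambda)\succeq e^{-c_3}\Pi$.
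\end{proof}

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

\begin{proof}
Denote partial derivatives by subscripts. Differentiating $h_i^\top h_j=\delta_{ij}$ shows that $h_{ij}^\top h_k$ is antisymmetric in $j,k$. It is also symmetric in $i,j$, so it vanishes. With $e=x-z$, it follows that
\[
\frac d{d\tau}Dh(z)^\top Dh(z+\tau e)=\big(Dh(z)-Dh(z+\tau e)\big)^\top D^2h(z+\tau e)[e,\cdot].
\]
The right side has norm at most $L^2\tau\|e\|^2$. Integrating once gives (a), and integrating (a) along the segment gives (b).

Differentiate $h_{ii}^\top h_j=0$ in coordinate $j$ and $h_{ij}^\top h_j=0$ in coordinate $i$. Subtracting gives $h_{ii}^\top h_{jj}=\|h_{ij}\|^2$. For a standard Gaussian vector $\gamma$, therefore,
\[
3\sum_{i,j}\|h_{ij}\|^2=\Big\|\sum_ih_{ii}\Big\|^2+2\sum_{i,j}\|h_{ij}\|^2=\E\|D^2h[\gamma,\gamma]\|^2\le L^2\,\E\|\gamma\|^4=L^2n(n+2).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:ekf}}

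\begin{proof}
Take any sequence of sensors in $\Hc_n(L)$. Let $k_*=\frac23k$ be the steady-state Kalman gain, so that $(1-k_*)^2P^-+k_*^2r=P$, and note that $k\le3/4$. With $C_t=Dh(\bar x_t^-)$, the posterior error is
\[
e_t=b_t-kC_t^\top v_t,\qquad b_t:=e_t^--kC_t^\top\big(h(x_t)-h(\bar x_t^-)\big).
\]
The vector $C_t^\top v_t$ has law $\Gauss(0,\frac rnI_n)$ and is independent of $b_t$. Since $\|b_t\|\le2\|e_t^-\|$, all error moments at a fixed time are bounded uniformly in $n$. Hence
\[
\|e_t\|^2=\|b_t\|^2+k^2r+o_{\mathbb P}(1),\qquad\|e_{t+1}^-\|^2=a^2\|e_t\|^2+q+o_{\mathbb P}(1).
\]
Suppose $\|e_t^-\|^2\le\frac94P^-+o_{\mathbb P}(1)$, which holds at $t=0$. Then $\frac{L^2}6\|e_t^-\|^2\le\frac13+o_{\mathbb P}(1)$, and Lemma~\ref{lem:geom}(b) gives
\[
\|b_t\|\le\big(1-k+k\tfrac{L^2}6\|e_t^-\|^2\big)\|e_t^-\|\le\tfrac32(1-k_*)\sqrt{P^-}+o_{\mathbb P}(1).
\]
Thus $\|e_t\|^2\le\frac94P+o_{\mathbb P}(1)$. As $\frac94a^2P+q\le\frac94P^-$, the induction continues. The moment bounds turn this into the claimed bound in mean.
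\end{proof}

\section{Proof of Theorem~\ref{thm:leading}}\label{app:leading}

\begin{proof}
By~\eqref{eq:fp} and $\Sigma(\lambda)\preceq\Pi$, every minimizer has $\lambda_s=1-O(L^2)$, and hence $\lambda_s=1-L^2\Sigma_{ss}/3+O(L^4)$. Since $\partial\Sigma(\lambda)_{tt}/\partial\lambda_s=-\Sigma(\lambda)_{ts}^2/r$, the expansion of $\underline d_t$ follows.

\emph{Step 1: an exact decomposition.}
Fix $h\in\Hc_n(L)$. Split the noise into $\tilde v_s:=Dh(x_s)^\top v_s$ and $v_s^\perp:=v_s-Dh(x_s)\tilde v_s$. The $\tilde v_s$ are i.i.d.\ $\Gauss(0,\frac rnI_n)$ and independent of $X=(x_0,\dots,x_t)$. Let
\[
x_s^\circ:=\frac1r\sum_{s'}\Sigma_{ss'}(x_{s'}+\tilde v_{s'})
\]
be the Kalman smoother for the fictitious observations $x_s+\tilde v_s$. Then $x_s-x_s^\circ\sim\Gauss(0,\frac{\Sigma_{ss}}nI_n)$ is independent of $x_s^\circ$.

If $f$ is the joint density of $(X,Y_t)$, direct differentiation gives
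\[
x_t^\circ-x_t=\frac1n\sum_s\Sigma_{ts}\nabla_{x_s}\log f .
\]
Both $f$ and its gradient have Gaussian decay in $X$, so the right side has conditional mean zero given $Y_t$. For every square-integrable $\psi=\psi(Y_t)$, it follows that
\begin{equation}\label{eq:pyth}
\E\|x_t-\psi\|^2=P_t+\E\|x_t^\circ-\psi\|^2 .
\end{equation}
This proves the lower bound.

\emph{Step 2: the estimator.}
Let $u_s(z):=z+Dh(z)^\top(y_s-h(z))$, so that $u_s(x_s)=x_s+\tilde v_s$. Let $\bar u_s$ and $\bar C_s$ be the convolutions of $u_s$ and $Dh$ with $\Gauss(0,\frac{\Sigma_{ss}}nI_n)$. Define
\[
\hat x_s:=\frac1r\sum_{s'}\Sigma_{ss'}u_{s'}(0),\qquad\psi:=\frac1r\sum_s\Sigma_{ts}\bar u_s(\hat x_s).
\]
By Lemma~\ref{lem:geom}(a) and (b),
\begin{equation}\label{eq:u}
\big\|u_s(z)-u_s(x_s)-(Dh(z)-Dh(x_s))^\top v_s^\perp\big\|\le\tfrac{L^2}6\|z-x_s\|^3+\tfrac{L^2}2\|z-x_s\|^2\|\tilde v_s\| .
\end{equation}
Below, $O(L^i)$ denotes a random quantity whose norm divided by $L^i$ has every moment bounded uniformly in $n$, $h$ and $L\le1$.

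Given $X$, the vector $(Dh(0)-Dh(x_s))^\top v_s^\perp$ is centered Gaussian with covariance at most $\frac rnL^2\|x_s\|^2I_n$. So~\eqref{eq:u} gives $\hat x_s-x_s^\circ=O(L)$, and therefore $B_s:=\bar C_s(\hat x_s)-\bar C_s(x_s^\circ)=O(L^2)$. Averaging~\eqref{eq:u} around $\hat x_s$ gives
\[
\psi-x_t^\circ=T+\frac1r\sum_s\Sigma_{ts}B_s^\top v_s^\perp+O(L^2),\qquad T:=\frac1r\sum_s\Sigma_{ts}\big(\bar C_s(x_s^\circ)-Dh(x_s)\big)^\top v_s^\perp .
\]

\emph{Step 3: the two noise terms.}
Let $Q_s$ be the orthogonal projection onto the sum of the ranges of $Dh(0)$ and $Dh(x_s)$. Its rank is at most $2n$, so $Q_sv_s^\perp=O(1)$. The matrix $B_s$ depends only on $X$ and $(Q_{s'}v_{s'})_{s'}$. Given these variables, $B_s^\top(I-Q_s)v_s^\perp$ is centered Gaussian with covariance at most $\frac rn\|B_s\|^2I_n$. Hence $B_s^\top v_s^\perp=O(L^2)$.

Given $X$ and $(\tilde v_s)_s$, the $v_s^\perp$ are independent and centered, with covariance at most $\frac rnI$. Also $\bar C_s(x_s^\circ)=\E[Dh(x_s)\mid x_s^\circ]$. The Gaussian Poincar\'e inequality and Lemma~\ref{lem:geom}(c) give
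\[
\E\|T\|^2\le\sum_s\frac{\Sigma_{ts}^2}{rn}\,\E\|Dh(x_s)-\bar C_s(x_s^\circ)\|_F^2\le\sum_s\frac{\Sigma_{ts}^2}{rn}\cdot\frac{\Sigma_{ss}}n\cdot\frac{n(n+2)L^2}3=\Big(1+\frac2n\Big)\chi_tL^2 .
\]
Substituting $\psi-x_t^\circ=T+O(L^2)$ into~\eqref{eq:pyth} finishes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:radius}}\label{app:radius}

\begin{proof}
The residual $\varrho=h_n(x_0)-h_n(0)-Cx_0$ has root mean square at most $\eta_0$. So the law of $(x_0,v_0+\varrho)$ lies in the ball of radius $\eta_0$. The estimator $K(y_0-h_n(0))$ has error $(I-KC)x_0-K(v_0+\varrho)$, which gives the right inequality.

For the left inequality, note that $p=4R^2$, $r=R^2$ and $\eta_0\to2\sqrt3R$. With $K=\frac23C^\top$, the error map $[\frac13I,\ -\frac23C^\top]$ has norm $\sqrt5/3$, and the nominal root MSE is $\sqrt8R/3$. Minkowski's inequality gives
\[
\SDP(\eta_0/3)\le\Big(\frac{\sqrt8}3+\frac{2\sqrt{15}}9\Big)^2R^2+o(1)<3.3R^2
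\]
for large $n$. By~\eqref{eq:fp}, $d=\underline d_0/R^2$ solves $d/4+de^{-d}=1$. On $[0,2.5]$ the left side is at most $0.625+1/e<1$. On $[2.5,3.5]$ it is convex and is below $1$ at both endpoints. Hence $\underline d_0>3.5R^2$, and Theorem~\ref{thm:exact}(ii) applies.
\end{proof}

\end{document}
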